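# Sharp Tradeoff between Copies and Measurement Nullity for Uniform Stabilizer-Group Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Collective measurements identify an unknown $n$-qubit stabilizer state from $n+O(1)$ copies, whereas Bell sampling, a Clifford measurement, uses $2n+O(1)$. We determine the full tradeoff between these thresholds. A measurement has nullity at most $\tau$ if it consists of a fixed Clifford unitary, a computational-basis readout of all but $\tau$ qubits, and an arbitrary measurement of the rest. For every fixed success probability in $(1/3,1)$, identifying the unsigned stabilizer group of a uniformly random stabilizer state with such a measurement takes $2n-\min\{n,\sqrt{2\tau}\}+O(1)$ copies. Bell sampling is therefore optimal, up to an additive constant, among fixed Clifford measurements on all copies jointly. Moreover, a Clifford+$T$ circuit whose feed-forward is limited to Pauli corrections needs $n^2/2-O(n)$ $T$ gates to succeed with probability $1/2$ from $n+O(1)$ copies. The tradeoff fails under general feed-forward: we construct a polynomial-time adaptive Clifford protocol that identifies the state with high probability from $7n/4+O(\sqrt{n\log n})$ copies.

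## I. Introduction

A pure stabilizer state can be prepared by Clifford gates and verified by Pauli measurements [1]. On $n$ qubits, its stabilizer group is, up to signs, one of
$$|\mathcal L_n|=\prod_{j=1}^n(2^j+1)=2^{n^2/2+O(n)} \tag{1}$$
Lagrangian subspaces. One may ask whether Clifford operations also suffice to identify this group from the fewest possible copies. We show that fixed Clifford measurements lose a factor of two, and we determine how many qubits must be measured by other means to recover any part of that factor.

Hayashi and Lu [2] computed the optimal probability of identifying the state from $k$ copies and its limit $P_\infty(c)$ at $k=n+c$. They list restricted measurement architectures among the questions left open. The threshold $n$ had been found in [3] and by Chang *et al.* [4], who gave a polynomial-time non-Clifford algorithm. To our knowledge, the smallest copy number previously achieved with Clifford operations is $2n+O(1)$. It comes from Montanaro's Bell sampling [5] with the sign readout of [4, App. A]. The converses in [2]–[4] apply to all measurements and thus stop at $n$. Our central step is a converse covering the whole interval from $n$ to $2n$.

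Related learning results restrict the quantum memory between copies [6]. Bittel *et al.* [7] showed that adaptive single-copy Clifford measurements succeed with $4n+o(n)$ copies. Lo Monaco *et al.* [8] studied the number of $T$ gates that a fixed circuit needs to be informationally complete. Limitations of stabilizer circuits in state discrimination, and the advantage of feed-forward, are exhibited in [9]–[11]. In particular, [11] compares adaptive and nonadaptive $T$ counts for specially constructed pairs of states. Here the ensemble is that of all stabilizer states, the measurement may entangle all copies, and the two bounds match to within a constant number of copies.

## II. Model and main results

Let $V=\mathbb F_2^{2n}$, with symplectic form $\omega$, label the Hermitian Pauli operators $W_s$. A stabilizer state $|x\rangle$ is an eigenvector of $W_s$ exactly for $s$ in a Lagrangian $L(x)\in\mathcal L_n$. For $k$ copies put
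$$\psi_x=|x\rangle^{\otimes k},\qquad \rho_L=2^{-n}\sum_{x:L(x)=L}\psi_x\psi_x^\dagger .$$
Pauli operators on all copies are labelled by $V^k$.

A POVM on these $nk$ qubits has **nullity at most $\tau$** if there is an isotropic subspace $M\le V^k$ with $\dim M\ge nk-\tau$ such that every effect commutes with every $W_m$, $m\in M$. Equivalently, one applies a fixed Clifford unitary, reads all but at most $\tau$ qubits, and measures the remaining qubits in any way, possibly depending on the readout. This is the measurement version of the stabilizer nullity of Beverland *et al.* [12]. Define
$$P_{n,k}(\tau)=\max_{\{E_L\}}\frac1{|\mathcal L_n|}\sum_{L}\operatorname{Tr}(E_L\rho_L),\qquad \kappa(n,\tau)=2n-\min\{n,\sqrt{2\tau}\}, \tag{2}$$
where the maximum is over POVMs of nullity at most $\tau$. A random choice among such POVMs cannot do better.

**Theorem 1 (Copy–nullity tradeoff).** *For all integers $n,k\ge1$, $\tau\ge0$ and $h\ge2$:*

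1. *If $k\le\kappa(n,\tau)-6h-8$, then $P_{n,k}(\tau)\le\frac13+9\cdot2^{-h}$.*
2. *If $k\ge\kappa(n,\tau)+4h+7$, then $P_{n,k}(\tau)\ge1-10\cdot2^{-h}$.*

*Thus every fixed success probability in $(1/3,1)$ is first reached at $\kappa(n,\tau)+O(1)$ copies, uniformly in $n$ and $\tau$.*

*Proof sketch.* Lagrangians sharing a hyperplane come in triples. Section IV assigns to each member of a triple the number of parity checks that the readout applies to it. Given a threshold $b$, two of the three numbers lie on the same side of $b$.

Section V treats the two sides. If both numbers are at least $b$, the readout has wasted about $b$ copies, and identification needs $k-b\ge n-O(1)$. If both are below $b$, an isoperimetric inequality shows that roughly $2^{(n-b)^2/2}$ candidates survive the readout. These must be separated using $\tau$ qubits. Eliminating $b$ gives part 1.

For part 2, Section VI samples all but about $\sqrt{2\tau}$ generators at two copies each. It compresses the other copies with a random stabilizer code. The complete proofs are in Appendices C and D. ∎

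The converse applies also to the full label considered in [2], which includes the signs. In the direct part, the signs cost one more copy and $n$ more units of nullity.

To state a consequence for gates, call a circuit **fixed of cost $t$** if it uses only the following:

- ancillas in $|0\rangle$, and Clifford gates and Pauli measurements chosen in advance;
- Pauli gates depending arbitrarily on earlier outcomes;
- $t_1$ rotations $e^{i\theta W}$ about Pauli axes chosen in advance, with angles that may depend on earlier outcomes;
- $t_2$ auxiliary qubits in an arbitrary joint state, where $t_1+t_2=t$.

Classical postprocessing is unrestricted. A $T$ gate has cost one.

**Corollary 2 (Gate cost).** *If a fixed circuit of cost $t$ identifies the stabilizer group with average probability at least $1/2$ from $k\le2n-44$ copies, then*
$$t\ge\tfrac12(2n-k-44)^2 .$$

For example, $P_\infty(2)\approx0.70$ by [2]. A fixed circuit needs cost $n^2/2-O(n)$ even to reach $1/2$ from those $n+2$ copies. Every constant copy rate below two requires cost $\Omega(n^2)$.

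This might suggest that Bell sampling is optimal among all protocols without non-Clifford resources. It is not.

**Theorem 3 (Clifford feed-forward).** *There is a polynomial-time protocol, using only Clifford gates and Pauli measurements chosen as functions of earlier outcomes and random bits, that identifies every $n$-qubit stabilizer state, signs included, with probability $1-O(1/n)$ from*
$$k=\tfrac74n+O(\sqrt{n\log n})$$
*copies.*

## III. Circuits and nullity

We first reduce the statement about circuits to the one about POVMs. For an isotropic subspace $U$ and a subspace $S$ of a symplectic space, write
$$S_U=\big((S\cap U^\perp)+U\big)/U\ \le\ U^\perp/U .$$
This reduction takes Lagrangians to Lagrangians, and $(S_U)_{U'/U}=S_{U'}$ for isotropic $U'\supseteq U$. We use these facts and Witt's theorem freely [13]. The next lemma is the usual counting argument for nullity [12], adapted to measurements.

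**Lemma 4 (Cost bounds nullity).** *A fixed circuit of cost $t$ implements a POVM of nullity at most $t$.*

The proof is in Appendix A. Corollary 2 follows from Theorem 1 with $h=6$, because $1/3+9/64<1/2$.

## IV. Syndromes on the dual polar graph

We next describe what the readout of $M$ reveals about neighboring Lagrangians. The first lemma gives the local statistics. The second converts many surviving neighbors into many surviving candidates.

### A. Lines and syndrome laws

A **line** is an isotropic subspace $R\le V$ of dimension $n-1$. Three Lagrangians contain $R$, and we say that they lie on it. Each Lagrangian lies on $\Delta=2^n-1$ lines. Joining Lagrangians on a common line gives the dual polar graph, whose distance is $n-\dim(L\cap L')$ [14].

In a suitable Clifford frame, $R=\langle Z_2,\dots,Z_n\rangle$, and its three Lagrangians add $X_1$, $Y_1$ or $Z_1$. For $L\ne L'$ on $R$, there is therefore a bijection $x\mapsto x'$ between their stabilizer states such that
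$$x\text{ and }x'\text{ have the same eigenvalues on }R,\qquad|\langle x|x'\rangle|^2=\tfrac12 . \tag{3}$$

Fix an isotropic $M\le V^k$. A **syndrome** $y$ is a joint eigenvalue assignment for $M$, and $\Pi_y$ is its projector. Put $p(y|L)=\operatorname{Tr}(\Pi_y\rho_L)$. For $U\le V$ and for $L$ on $R$, define
$$K(U)=\Big\{(s_1,\dots,s_k)\in M\cap U^k:\sum_is_i=0\Big\},\qquad a(L,R)=\dim K(L)-\dim K(R).$$

**Lemma 5 (Syndrome law).**

1. *The law $p(\cdot|L)$ is uniform on the set $Y_L$ of syndromes with certain prescribed values on $K(L)$. In particular, $|Y_L|=2^{\dim M-\dim K(L)}$.*
2. *For $L\ne L'$ on $R$, one has $|Y_L\cap Y_{L'}|=2^{-a(L',R)}|Y_L|$.*
3. *Let $y$ be uniform on $Y_L$. For each line through $L$, record which of its Lagrangians $L'$ satisfy $y\in Y_{L'}$. These $\Delta$ records are pairwise independent.*
4. *For $L\ne L'$ on $R$, one has $a(L,R)+a(L',R)\le k$.*

The proof is in Appendix B.I.

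### B. An isoperimetric bound

**Lemma 6 (Vertex covers).** *Let $d\ge2$ be an integer. Suppose that every vertex of a nonempty subgraph of the dual polar graph has edges on at least $2^d$ lines. Then every vertex cover of the subgraph has at least $2^{(d-1)(d-2)/2}$ elements.*

The proof is in Appendix B.II.

## V. The converse

The numbers $a(L,R)$ now divide the Lagrangians into classes whose contributions can be bounded separately. Fix a POVM $\{E_L\}$ of nullity at most $\tau$, its subspace $M$, integers $b$ and $h\ge2$, and $\eta=2^{-h}$.

Call an incidence $(L,R)$ **high** if $a(L,R)\ge b$, and **low** otherwise. An edge $LL'$ on $R$ is high, or low, if both its incidences are. A Lagrangian is high, or low, if it has such edges on at least $\eta\Delta$ lines. It may be both or neither. The **contribution** of a set $\mathcal A\subseteq\mathcal L_n$ is $|\mathcal L_n|^{-1}\sum_{L\in\mathcal A}\operatorname{Tr}(E_L\rho_L)$.

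### A. High Lagrangians

Adjacent states and a second moment also underlie the unrestricted converse of [4]. Here we approximate $\psi_x$ by a combination of projected neighbors. The gain comes from the fact that only a fraction of about $2^{-b}$ of them, or fewer, is present in a typical syndrome block.

**Lemma 7 (High contribution).** *If $2^{k-b}\le\eta^3\Delta$, the high Lagrangians contribute at most $4\eta$.*

The proof is in Appendix C.I.

### B. Low Lagrangians

A block of dimension $2^\tau$ can resolve only about $2^\tau$ candidates. Lemma 6 shows that so short a list rarely contains a true Lagrangian that is low.

**Lemma 8 (Low contribution).** *If $n-b\ge\sqrt{2\tau}+3h+7$, the low Lagrangians contribute at most $3\eta$.*

The proof is in Appendix C.II. Appendix C.III combines the two lemmas.

## VI. The matching construction

For the direct part we first remove the unknown signs and then compress. The first step is also used in Section VIII.

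### A. Subspace registers

A **register** is the space $\mathbb C[V]$, with operators
$$X(s)|t\rangle=|t+s\rangle,\qquad Z(s)|t\rangle=(-1)^{\omega(s,t)}|t\rangle .$$
The unique state fixed by $X(s)$ and $Z(s)$ for all $s\in L$ is $|L\rangle=|L|^{-1/2}\sum_{s\in L}|s\rangle$. Reading it in the computational basis gives a uniform element of $L$. The following lemma is a coherent form of Bell difference sampling. It rests on the quadratic structure of the copy space developed in [15], [16].

**Lemma 9 (Removing the signs).** *For each $m\ge0$, a fixed, efficiently computable Clifford unitary converts $2m+3$ copies of any stabilizer state $x$ into $|L(x)\rangle^{\otimes m}$ and $3n$ leftover qubits.*

The proof is in Appendix D.I.

### B. Random syndrome compression

The next lemma combines a random stabilizer projection, as in [17], with the estimate of Hausladen *et al.* [18] for the pretty-good measurement.

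**Lemma 10 (Compression).** *Let $\phi_1,\dots,\phi_N$ be unit vectors on $q$ qubits. Measure a uniformly random isotropic subspace of dimension $\max\{q-\tau,0\}$. On syndrome $y$, apply the pretty-good measurement of the vectors $\Pi_y\phi_j$. The expected error on input $\phi_i$ is at most*
$$\sum_{j\ne i}|\langle\phi_i|\phi_j\rangle|^2+N2^{-\tau}.$$

The proof is in Appendix D.II. The random subspace does not depend on the candidates, so it can be chosen before any sample is read. Appendix D.III uses this to prove Theorem 1, part 2.

## VII. The Clifford error tail

For unrestricted measurements, [2] finds $1-P_\infty(c)\sim2^{-c}$. At nullity zero, both the threshold and the number of copies needed to halve the error are doubled.

**Proposition 11 (Tail at nullity zero).** *For all $n,k\ge1$, with $z=(2^n-1)2^{-k/2}$,*
$$\frac{z}{6(1+z)}\le1-P_{n,k}(0)\le4z .$$

The proof is in Appendix E.

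## VIII. Identification with feed-forward

We turn to Theorem 3. Sampling gains one generator per register. Our protocol spends one register on a guess that gains two generators with probability $1/2$ and none otherwise. This alone gives no advantage. However, there are only two possible guesses, so a wrong guess reveals the right one once it is detected. A second stage uses this to recover each missed pair with $3/2$ registers on average instead of two.

### A. A quadratic form and a sequence of guesses

Measure the commuting observables $W_s\otimes W_s$ on two copies and write the outcomes as $(-1)^{Q(s)}$. The Pauli multiplication rule gives $Q(s+t)=Q(s)+Q(t)+\omega(s,t)$, and $Q$ vanishes on $L$. Thus $Q$ is a known hyperbolic quadratic form.

Call a subspace **singular** if $Q$ vanishes on it. Reduction by a singular subspace preserves singular Lagrangians. We need two small cases [13]:

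- In dimension two there are exactly two singular Lagrangians.
- In dimension four there are six. They form two triples, and two distinct ones intersect in zero exactly when they belong to the same triple.

The first stage is a two-dimensional variant of the randomized basis update of Bittel *et al.* [7].

**Lemma 12 (Guessing stage).** *Let $h\ge2$ and $g=\lfloor n/2\rfloor-h\ge1$. Adaptive Pauli measurements on $g$ registers $|L\rangle$ produce, except with probability $O(n2^{-h})$, singular Lagrangians $G_0,\dots,G_g$ with the following properties. Put $F_i=G_i\cap\dots\cap G_g$.*

1. *$\dim F_i=n-2(g-i)$, and $G_i=F_i+(G_{i-1}\cap G_i)$ for $i\ge1$.*
2. *$L\cap G_i=L\cap F_i$.*
3. *Each increment $\dim(L\cap G_i)-\dim(L\cap G_{i-1})$ is $2$ (a hit) or $0$ (a miss). There are at most $g/2+\sqrt{gh}$ misses.*

The proof is in Appendix F.I.

### B. Reduction and reconstruction

The second stage reduces fresh registers along the chain $F_i$. It stores a few of them at each step and reads them in reverse order.

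**Lemma 13 (Reduction step).** *In a hyperbolic space, let $S$ be an unknown singular Lagrangian and $U$ a known singular subspace of dimension $j\in\{1,2\}$. Suppose that $U\subseteq S$ or $U\cap S=0$. Given $|S\rangle^{\otimes m}$ with $m\ge2$, adaptive Clifford operations do the following, except with probability $3\cdot4^{-m}$.*

1. *They decide which case holds and produce $m$ registers over $U^\perp/U$. Some are stored, and all others are in the state $|S_U\rangle$.*
2. *If $U\subseteq S$, none is stored. Otherwise at most $j$ are stored, and the probability of storing two is at most $1/2$.*
3. *Once $S_U$ is known, Pauli measurements on the stored registers determine $S\cap U^\perp$.*

The proof is in Appendix F.II. When $j=2$ and $U\cap S=0$, the space $S\cap U^\perp$ leaves two candidates for $S$. The record of the guessing stage decides between them.

**Lemma 14 (Reconstruction after a miss).** *Assume the conclusions of Lemma 12, and put $S=L_{F_{i-1}}$ and $U=F_i/F_{i-1}$. A hit at step $i$ gives $U\subseteq S$. A miss gives $U\cap S=0$, and then $S$ is determined by $S\cap U^\perp$ and $G_0,\dots,G_g$.*

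The proof is in Appendix F.III. Appendix F.IV assembles the protocol.

## IX. Conclusion

The thresholds $2n$ of Bell sampling and $n$ of the optimal measurement are the endpoints of one curve. For $0\le r\le n$, saving $r$ copies, up to an additive constant, requires and is achieved by nullity $r^2/2$. In particular, a fixed circuit cannot approach the critical curve of [2] at offsets $c\ge2$ with $o(n^2)$ non-Clifford rotations. General feed-forward saves $n/4-o(n)$ copies without any such rotation.

The results have three limits. The converse is proved only for success probabilities above $1/3$. The tradeoff is sharp for nullity, but the decoder in the direct part is not claimed to be efficient, so Corollary 2 need not be tight for $T$ count. Finally, the optimal copy rate of adaptive Clifford protocols is located only in $[1,7/4]$, and we do not know whether it exceeds one.

## Declaration of AI Assistance

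An AI system produced this paper. The proofs have not been machine-checked.

## Appendix A. Circuits and nullity

### Proof of Lemma 4

Replace every Pauli measurement by a Clifford gate that writes its outcome into a fresh $|0\rangle$ ancilla. For a complete record $o$, let $U_o$ be the unitary obtained by freezing all adaptive choices at the values dictated by $o$. The probability of $o$ is the expectation of $A_o=U_o^\dagger(|o\rangle\langle o|\otimes I)U_o$.

Moving the Clifford and Pauli gates to the end gives
$$U_o=W(o)\,C\prod_{j=1}^{t_1}e^{i\theta_j(o)W_{p_j}} .$$
Here $W(o)$ is a Pauli operator, and neither the Clifford $C$ nor the labels $p_j$ depend on $o$. The labels of the operators $C^\dagger Z^uC$ form a Lagrangian $M_0$. Let $M_1\le M_0$ consist of those orthogonal to all $p_j$. It has codimension at most $t_1$, and its operators commute with every $A_o$.

Let $U$ be spanned by the $Z$ labels of the $|0\rangle$ ancillas. If $W\otimes Z^u$ commutes with $A_o$, then $W$ commutes with $\langle0|A_o|0\rangle$. This applies to every label in $(M_1)_U$. That space has codimension at most $t_1$ in the Lagrangian $(M_0)_U$, so its dimension is at least $nk+t_2-t_1$.

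Requiring a label to vanish on the auxiliary qubits imposes at most $2t_2$ conditions. The remaining labels form an isotropic space of dimension at least $nk-t$, and they commute with all effects on the input. Postprocessing preserves this property. ∎

## Appendix B. Syndromes on the dual polar graph

### B.I. Proof of Lemma 5

A label $m=(s_1,\dots,s_k)$ has zero expectation in $\psi_x$ unless $m\in L^k$, in which case $\psi_x$ is an eigenvector. Replacing $|x\rangle$ by $W_t|x\rangle$ multiplies the eigenvalue by $(-1)^{\omega(t,\sum_is_i)}$. Hence, on $M$, the function $\operatorname{Tr}(W_m\rho_L)$ is $\pm1$ on $K(L)$ and zero elsewhere. Fourier inversion gives part 1.

Observe that $K(U)\cap K(U')=K(U\cap U')$. By (3), the values prescribed by $L$ and $L'$ agree on $K(L)\cap K(L')=K(R)$. Membership in $Y_{L'}$ therefore imposes $a(L',R)$ independent and consistent affine conditions on $Y_L$. This is part 2.

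The record of a line $R$ depends only on the restriction of $y$ to $K(R^\perp)$. Distinct lines $R,R'$ through $L$ satisfy $R^\perp\cap R'^\perp=L$, so $K(R^\perp)\cap K(R'^\perp)=K(L)$. Since $y$ is uniform subject to its values on $K(L)$, the two restrictions are independent. This is part 3.

Reduce each component modulo $R$ and identify $L/R$ and $L'/R$ with $\mathbb F_2$. This embeds $K(L)/K(R)$ and $K(L')/K(R)$ in $\mathbb F_2^k$ and turns the symplectic pairing between them into the dot product. Since $M$ is isotropic, the images are orthogonal, which gives part 4. ∎

### B.II. Proof of Lemma 6

Fix a vertex $L_0$ of the subgraph, and measure distances in the full graph. For any line $R$,
$$\dim(L_0\cap R^\perp)=\dim(L_0\cap R)+1 .$$
Thus one Lagrangian on $R$, namely $R+(L_0\cap R^\perp)$, is nearest to $L_0$. The other two meet $L_0$ in $L_0\cap R$ and are one step farther away.

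Let $L$ be at distance $i$. Exactly $2^i-1$ of its lines contain $L\cap L_0$, and each carries one closer vertex. On every other line through $L$, both neighbors are at distance $i+1$. So for $i\le d-2$, a vertex of the subgraph at distance $i$ has at least $2^{d-1}$ subgraph neighbors at distance $i+1$.

Let $v_i$ be the number of subgraph vertices at distance $i$. Double counting gives $2^{i+1}v_{i+1}\ge2^{d-1}v_i$, and hence
$$v_{d-2}\ge\prod_{i=0}^{d-3}2^{d-2-i}=2^{(d-1)(d-2)/2}.$$
Select exactly $2^{d-1}$ outward edges at every subgraph vertex at distance $d-2$. No vertex meets more than $2^{d-1}$ selected edges. Covering them therefore takes at least $v_{d-2}$ vertices. ∎

## Appendix C. The converse

### C.I. Proof of Lemma 7

Fix a high $L$. Choose $\nu\ge\eta\Delta$ lines $R$ through $L$, each with a high edge $LL_R$. The hypothesis gives $2^{k-b}/\nu\le\eta^2$. For $x$ with $L(x)=L$, let $x_R$ be the state of $L_R$ matched to it by (3). Define
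$$\Pi_L=\sum_{y\in Y_L}\Pi_y,\qquad\Psi_R=\frac{\Pi_L\psi_{x_R}}{\langle\psi_x|\psi_{x_R}\rangle},\qquad\bar\Psi=\frac1\nu\sum_R\Psi_R .$$

*Step 1: $\bar\Psi$ approximates $\psi_x$.* Since $\Pi_L\psi_x=\psi_x$, we have $\langle\psi_x|\Psi_R\rangle=1$.

Let $C_R$ project onto the joint eigenspace of $R^k$ that contains $\psi_x$. It fixes $\psi_{x_R}$. It also commutes with $\Pi_L$, which is a combination of Pauli operators from $K(L)\subseteq L^k$. Thus $C_R\Psi_R=\Psi_R$. For $R\ne R'$ we have $R+R'=L$, so $C_RC_{R'}=\psi_x\psi_x^\dagger$ and $\langle\Psi_R|\Psi_{R'}\rangle=1$. The vectors $\Psi_R-\psi_x$ are therefore mutually orthogonal, with squared norms $\|\Psi_R\|^2-1$.

Average over the $2^n$ states $x$. Lemma 5(2), with the roles of the two Lagrangians exchanged, gives
$$\mathbb E_x\|\Psi_R\|^2=2^k\operatorname{Tr}(\Pi_L\rho_{L_R})=2^{k-a(L,R)}\le2^{k-b}.$$
Consequently,
$$\mathbb E_x\|\bar\Psi-\psi_x\|^2\le2^{k-b}/\nu\le\eta^2 . \tag{4}$$

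*Step 2: few terms occur in each block.* Let $\nu_y$ count the chosen lines with $y\in Y_{L_R}$. Its mean over $Y_L$ is at most $\nu2^{-b}$. By Markov's inequality, the set
$$Y'=\{y\in Y_L:\nu_y\le\nu2^{-b}/\eta\}$$
has probability at least $1-\eta$ under $p(\cdot|L)$.

Put $E'=\sum_{y\in Y'}\Pi_yE_L$. Since $E_L$ commutes with each $\Pi_y$, we have $0\le E'\le I$. Only $\nu_y$ of the vectors $\Pi_y\psi_{x_R}$ can be nonzero, so Cauchy–Schwarz gives
$$\langle\bar\Psi|E'|\bar\Psi\rangle\le\sum_{y\in Y'}\frac{2^k\nu_y}{\nu^2}\sum_R\|E_L^{1/2}\Pi_y\psi_{x_R}\|^2\le\eta\sum_R\langle\psi_{x_R}|E_L|\psi_{x_R}\rangle . \tag{5}$$

*Step 3: summation.* By (4), (5) and $\|u+v\|^2\le2\|u\|^2+2\|v\|^2$,
$$\operatorname{Tr}(E_L\rho_L)\le\eta+\operatorname{Tr}(E'\rho_L)\le\eta+2\eta^2+2\eta\sum_{L'\in\mathcal L_n}\operatorname{Tr}(E_L\rho_{L'}).$$
Sum over high $L$, use $\sum_LE_L=I$, and divide by $|\mathcal L_n|$. The contribution is at most $3\eta+2\eta^2\le4\eta$. ∎

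### C.II. Proof of Lemma 8

*Step 1: lists.* Let $\pi(L,y)=p(y|L)/|\mathcal L_n|$ and $\pi(y)=\sum_L\pi(L,y)$. Define
$$\Lambda_y=\{L:\pi(L,y)>\eta2^{-\tau}\pi(y)\},\qquad\text{so that}\quad|\Lambda_y|\le2^{\tau+h}.$$
Call $(L,y)$ listed if $L\in\Lambda_y$. We have
$$\operatorname{Tr}(\Pi_yE_L\rho_L)\le p(y|L)\min\{1,\operatorname{Tr}(\Pi_yE_L)\},\qquad\sum_L\operatorname{Tr}(\Pi_yE_L)\le2^\tau .$$
Hence unlisted pairs contribute at most $\eta$ in total. It suffices to show that listed pairs with $L$ low have $\pi$-mass at most $2\eta$. Suppose that their mass is larger.

*Step 2: a weighted graph.* Take as vertices the pairs $(L,y)$ with $y\in Y_L$. Join $(L,y)$ to $(L',y)$ when $LL'$ is a low edge, on a line $R$. Give this edge the symmetric weight
$$\frac1{\Delta|\mathcal L_n|\,|Y_L\cap Y_{L'}|}=\frac{2^{a(L',R)}}\Delta\,\pi(L,y)\le\frac{2^b}\Delta\,\pi(L,y). \tag{6}$$
The total weight at $(L,y)$ is $\pi(L,y)\sigma(L,y)$, where
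$$\sigma(L,y)=\frac1\Delta\sum_{R\subset L}\xi_R(y),\qquad\xi_R(y)=\sum_{L':\ LL'\text{ low on }R}2^{a(L',R)}\,\mathbf 1[y\in Y_{L'}].$$

Let $L$ be low and $y$ uniform on $Y_L$. Each of the at most two terms of $\xi_R$ has mean one and second moment at most $2^b$. By Lemma 5(3), $\mathbb E\sigma\ge\eta$ and $\operatorname{Var}\sigma\le2^{b+2}/\Delta$. Since $\Delta\ge2^{n-1}$, Chebyshev's inequality gives
$$\Pr[\sigma<\eta/2]\le2^{b-n+2h+5}\le\eta .$$
The listed vertices with $\sigma\ge\eta/2$ thus have mass greater than $\eta$. The edges meeting a listed vertex then have total weight greater than $\eta^2/4$.

*Step 3: pruning.* Keep only these edges. Repeatedly delete any vertex whose remaining incident weight is at most $\eta^2\pi(L,y)/4$. This removes total weight at most $\eta^2/4$, so some edge survives. Let $y$ be its syndrome.

The survivors with syndrome $y$ form a nonempty subgraph of the dual polar graph, and $\Lambda_y$ covers its edges. By (6), each vertex has more than $\eta^2\Delta2^{-b-2}$ neighbors. These lie on at least $2^d$ lines, where $d=n-b-2h-4$. The hypothesis gives
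$$d-2\ge\sqrt{2\tau}+h+1>\sqrt{2(\tau+h)} .$$
Lemma 6 now yields $|\Lambda_y|>2^{\tau+h}$, a contradiction. ∎

### C.III. Proof of Theorem 1, part 1

Take $b=k-n+3h+1$, so that Lemma 7 applies. If $b\le0$, every Lagrangian is high and the success probability is at most $4\eta$. This covers the case $\sqrt{2\tau}\ge n$. Otherwise $k\le2n-\sqrt{2\tau}-6h-8$, which is exactly the hypothesis of Lemma 8.

Call an incidence isolated if it belongs to neither a high nor a low edge. Among the three incidences of a line, at most one is isolated. A Lagrangian that is neither high nor low has more than $(1-2\eta)\Delta$ isolated incidences. The proportion of such Lagrangians is therefore at most
$$\frac1{3(1-2\eta)}\le\frac13+\frac{4\eta}3 .$$
Adding the contributions $4\eta$ and $3\eta$ proves the bound. ∎

## Appendix D. The matching construction

### D.I. Proof of Lemma 9

On the even-weight vectors of $\mathbb F_2^{2m+3}$, the function $|u|/2\bmod2$ is a quadratic form whose polar form is the dot product. The space is nondegenerate of dimension $2m+2$, so it contains $m$ orthogonal hyperbolic pairs. That is, there are $u_i,v_i$, of weights divisible by four, with $u_i\cdot u_j=v_i\cdot v_j=0$ and $u_i\cdot v_j=\delta_{ij}$.

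For $u$ among these vectors, let $A(s,u)$ apply $W_s$ to each copy in the support of $u$. Pauli multiplication phases are fourth roots of unity, so
$$A(s,u)A(t,u)=A(s+t,u),\qquad A(s,u)A(t,v)=(-1)^{\omega(s,t)\,u\cdot v}A(t,v)A(s,u).$$
These are the relations of the operators $X(s),Z(s)$ on $m$ registers. Completing a symplectic basis gives a Clifford unitary that carries $A(s,u_i)$ and $A(s,v_i)$ to $X(s)$ and $Z(s)$ on register $i$.

For $s\in L(x)$, both operators fix $\psi_x$, because the weights are even. Each register is therefore in the state $|L(x)\rangle$. ∎

### D.II. Proof of Lemma 10

Let $M$ be the measured subspace, and let $B_y$ be $|M|$ times the Gram matrix of the vectors $\Pi_y\phi_j$. The success probability on $\phi_i$ is the uniform average over $y$ of $((\sqrt{B_y})_{ii})^2$. The scalar inequalities $u^2\ge2u-1$ and $2\sqrt z\ge3z-z^2$, for $z\ge0$, give
$$\big((\sqrt{B_y})_{ii}\big)^2\ge3(B_y)_{ii}-(B_y^2)_{ii}-1 .$$
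By Parseval's identity, the average of the right side is
$$2-\sum_j\sum_{m\in M}|\langle\phi_i|W_m|\phi_j\rangle|^2 .$$
The terms with $m=0$ sum to $1+\sum_{j\ne i}|\langle\phi_i|\phi_j\rangle|^2$. Each nonzero label belongs to $M$ with probability at most $2^{-q-\tau}$. For each $j$, the sum over all labels equals $2^q$. The remaining terms thus have expectation at most $N2^{-\tau}$. ∎

### D.III. Proof of Theorem 1, part 2

Put $r=\min\{n,\sqrt{2\tau}\}$ and
$$d=\max\{0,\lfloor r\rfloor-h-2\},\qquad m_1=n-d+h,\qquad m_2=\lceil(d+h)/2\rceil .$$
Lemma 9 produces $m_1+m_2$ registers from at most $2n-d+3h+4\le\kappa(n,\tau)+4h+7$ copies. Read all leftover qubits and ignore the results.

Read $m_1$ registers in the computational basis. The samples span at least $n-d$ dimensions, except with probability $2^{-h}$. Indeed, a union bound over hyperplanes shows that, with at least this reliability, they span a fixed quotient of $L$ of dimension $n-d$.

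Take as candidates the Lagrangians containing the first $n-d$ independent samples. If $d=0$, there is only one. If $d\ge1$, their number is $N=|\mathcal L_d|<3\cdot2^{d(d+1)/2}$. Since $\tau\ge(d+h+2)^2/2$, this gives $N2^{-\tau}\le2^{-h}$.

The number of candidates at distance $j$ from $L$ is $\binom dj_2\,2^{j(j+1)/2}\le4\cdot2^{jd}$ [14], and each has $\langle L|L'\rangle=2^{-j}$. Lemma 10, applied to the other $m_2$ registers, has expected error at most
$$4\sum_{j\ge1}2^{j(d-2m_2)}+2^{-h}\le9\cdot2^{-h}.$$
The random subspace is independent of the samples. Some fixed choice of it therefore has total average error at most $10\cdot2^{-h}$. The resulting POVM has nullity at most $\tau$. ∎

## Appendix E. The Clifford error tail

### Proof of Proposition 11

The upper bound is trivial for $k\le2$. Otherwise Lemma 9 supplies at least $k/2-2$ uniform elements of $L$. They lie in a common hyperplane with probability at most $4z$.

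For the lower bound, nullity zero means that the output depends only on $y$. Maximum likelihood with uniform tie-breaking is then optimal. Order the Lagrangians on each line $R$ so that $a(L_1,R)\le a(L_2,R)\le a(L_3,R)$. Lemma 5(4) gives $a(L_2,R)\le k/2$. Assign the line to $L_1$, with rival $L_2$.

If $y\in Y_{L_1}\cap Y_{L_2}$, then $p(y|L_2)\ge p(y|L_1)$. On such a syndrome, the decoder outputs $L_1$ with probability at most $1/2$.

Suppose that $\theta_L\Delta$ lines are assigned to $L$. Under $p(\cdot|L)$, the number of their rivals consistent with $y$ has mean $\mu\ge\theta_Lz$. By Lemma 5(3), its second moment is at most $\mu+\mu^2$. It is therefore positive with probability at least
$$\frac\mu{1+\mu}\ge\theta_L\frac z{1+z}.$$
The average of $\theta_L$ is $1/3$, and the bound follows. ∎

## Appendix F. Identification with feed-forward

### F.I. Proof of Lemma 12

Choose $G_0$ uniformly among the singular Lagrangians. A given nonzero singular vector belongs to $G_0$ with probability $1/(2^{n-1}+1)$, so $\mathbb E|L\cap G_0|<3$. Except with probability $3\cdot2^{-h}$, we have $\dim(L\cap G_0)\le h$. Assume this from now on.

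At step $i$, suppose inductively that $O_{i-1}=G_0\cap\dots\cap G_{i-1}$ has dimension $n-2(i-1)\ge2h+2$. On a fresh register, measure $X(t)$ and $Z(t)$ for all $t\in G_{i-1}$. Since $\langle L|X(t)Z(t')|L\rangle=\mathbf 1[t,t'\in L]$, the outcomes are two independent uniform linear functionals on $G_{i-1}/(L\cap G_{i-1})$.

Abort if their restrictions to $O_{i-1}$ are linearly dependent. This has probability at most $3\cdot2^{-h-2}$, because $\dim(L\cap O_{i-1})\le h$. Otherwise let $N_i\le G_{i-1}$ be their common kernel. It has dimension $n-2$ and contains $L\cap G_{i-1}$.

In the four-dimensional space $N_i^\perp/N_i$, the reduction $L_{N_i}$ meets $G_{i-1}/N_i$ in zero. It is therefore one of the other two members of the triple containing $G_{i-1}/N_i$. Choose $G_i/N_i$ from these two by a fair coin. Then $G_{i-1}\cap G_i=N_i$, and $O_i=O_{i-1}\cap N_i$ has dimension $n-2i$. Moreover,
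$$L\cap G_{i-1}=L\cap N_i,\qquad(L\cap G_i)/(L\cap N_i)\cong L_{N_i}\cap(G_i/N_i).$$
So the increment is $2$ or $0$, each with probability $1/2$ given the past. Hoeffding's inequality gives part 3, except with probability $e^{-2h}$.

The spaces $L\cap G_i$ increase with $i$, which gives part 2. Finally, $F_{i-1}=F_i\cap N_i$ has codimension at most two in $F_i$. Since $F_g=G_g$ and $\dim F_0=\dim O_g=n-2g$, every such codimension equals two. This gives the dimensions and $F_i+N_i=G_i$, which is part 1. ∎

### F.II. Proof of Lemma 13

*Step 1: one register.* Let $z_1,\dots,z_j$ be a basis of $U$. Decompose the space as $(U\oplus U^*)\perp V'$, where $U^*$ has the dual basis $z_i^*$, and identify $V'$ with $U^\perp/U$. The register factors as $\mathbb C[U]\otimes\mathbb C[U^*]\otimes\mathbb C[V']$. Measure $Z(z_i)$ and $X(z_i)$, with outcomes $(-1)^{\alpha_i}$ and $(-1)^{\beta_i}$, and keep the last factor.

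If $U\subseteq S$, then $S=U\oplus S_U$. All $\alpha_i,\beta_i$ vanish and the state is $|S_U\rangle$.

If $U\cap S=0$, choose $\ell_i\in S$ of the form $\ell_i=z_i^*+u_i+r_i$, with $u_i\in U$ and $r_i\in V'$. Orthogonality to the $\ell_i$ gives
$$S\cap U^\perp=\Big\{s+\sum_i\omega(r_i,s)z_i:\ s\in S_U\Big\}. \tag{7}$$
The outcome $\alpha$ selects the coset $\sum_i\alpha_i\ell_i+(S\cap U^\perp)$. The outcome $\beta$ is a Fourier measurement of the $U$ component. Both are uniform, and the remaining state is, up to a phase,
$$X\Big(\sum_i\alpha_ir_i\Big)Z\Big(\sum_i\beta_ir_i\Big)|S_U\rangle .$$

*Step 2: all registers.* Do this on each of the $m$ registers. Collect the outcomes belonging to $z_i$ in a vector $c_i\in\mathbb F_2^{2m}$. For $c=(\alpha,\beta)\in\mathbb F_2^m\oplus\mathbb F_2^m$, write $D(r,c)=\bigotimes_{l=1}^mX(\alpha^{(l)}r)Z(\beta^{(l)}r)$. When $U\cap S=0$, the state is
$$\prod_iD(r_i,c_i)\,|S_U\rangle^{\otimes m},$$
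and the $c_i$ are independent and uniform. They are linearly independent except with probability at most $3\cdot4^{-m}$. We declare $U\subseteq S$ exactly when they all vanish, and we abort on any other linear dependence.

*Step 3: concentrating the displacements.* Consider three Clifford operations on registers over $V'$:

- the addition $|t,t'\rangle\mapsto|t,t+t'\rangle$;
- the phase $|t\rangle\mapsto(-1)^{Q(t)}|t\rangle$;
- the Fourier transform with kernel $(-1)^{\omega(t,t')}$.

Each fixes $|S_U\rangle^{\otimes m}$, because $S_U$ is a singular Lagrangian. Each conjugates $D(r,c)$ to $\pm D(r,\gamma c)$, with $\gamma$ independent of $r$. The maps $\gamma$ are those induced by the CNOT, phase and Hadamard gates on $m$-qubit Pauli labels. They generate $\mathrm{Sp}(2m,2)$, so Witt's theorem lets us put the known vectors $c_i$ in standard position.

For $j=1$, this leaves one register in the state $X(r_1)|S_U\rangle$. For $j=2$, if $c_1$ and $c_2$ have symplectic product one, it leaves one register in the state $X(r_1)Z(r_2)|S_U\rangle$. If they are linearly independent and orthogonal, an event of probability at most $1/2$, it leaves two registers in the states $X(r_1)|S_U\rangle$ and $X(r_2)|S_U\rangle$. Store these registers. All others are in the state $|S_U\rangle$.

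Once $S_U$ is known, measuring $X(s)$ and $Z(s)$ for $s\in S_U$ on the stored registers reveals every $\omega(r_i,s)$. By (7), this determines $S\cap U^\perp$. ∎

### F.III. Proof of Lemma 14

The space $S\cap U$ has dimension $\dim(L\cap F_i)-\dim(L\cap F_{i-1})$. Lemma 12(2) therefore gives the two alternatives.

Consider a miss, and put $J=S\cap U^\perp$ and $G=G_{i-1}/F_{i-1}$. By Lemma 12(2), $G\cap S=0$. We claim that also $G\cap(J+U)=0$.

The space $J+U$ is the image of $(L\cap F_i^\perp)+F_i$. Let $t\in G_{i-1}$ have the form $t=\ell+f$, with $\ell\in L\cap F_i^\perp$ and $f\in F_i$. Then $t$ is orthogonal to both $F_i$ and $G_{i-1}\cap G_i$. Their sum is the Lagrangian $G_i$, so $t\in G_i$. It follows that $\ell\in L\cap G_i\subseteq F_i$, and hence $t\in F_i\cap G_{i-1}=F_{i-1}$. This proves the claim.

Also $S\cap(J+U)=J$. In the four-dimensional space $J^\perp/J$, the three singular Lagrangians
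$$G_J,\qquad(J+U)/J,\qquad S/J$$
thus have pairwise zero intersection, and so they form a triple. The first two are known, and they determine the third. ∎

### F.IV. Proof of Theorem 3

We may take $n$ large. Put
$$h=\lceil2\log_2n\rceil,\qquad g=\lfloor n/2\rfloor-h,\qquad m=\big\lceil\tfrac34g+3\sqrt{gh}\,\big\rceil+3h+1 .$$
Use two copies to obtain $Q$. Use Lemma 9 to obtain $g+m$ registers, and run Lemma 12 on $g$ of them.

*Forward pass.* Extend $F_0\subset\dots\subset F_g$ down to zero by $n-2g\le2h+1$ one-dimensional steps. Starting from zero, apply Lemma 13 along this chain to the remaining registers, omitting those already stored. Its hypothesis is automatic at one-dimensional steps and follows from Lemma 14 at the others. Abort if fewer than $h$ unstored registers remain.

Condition on a successful guessing stage with $\mu\le g/2+\sqrt{gh}$ misses. Each miss stores one register, and it stores a second with conditional probability at most $1/2$. By the Azuma–Hoeffding inequality, except with probability $e^{-2h}$, the number stored never exceeds
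$$(2h+1)+\tfrac32\mu+\sqrt{gh}\le m-h .$$
The registers then do not run out, and each application of Lemma 13 fails with probability at most $3\cdot4^{-h}$. The total failure probability is $O(n2^{-h})=O(1/n)$.

*Backward pass.* The last reduction $L_{F_g}$ is the zero space and is known. Suppose that $S_U$ is known at some step. If $U\subseteq S$, then $S$ is the preimage of $S_U$. Otherwise the stored registers give $J=S\cap U^\perp$. For $\dim U=1$, the space $S/J$ is the singular Lagrangian of the plane $J^\perp/J$ other than $(J+U)/J$. For $\dim U=2$, Lemma 14 gives $S$. Induction recovers $L$. Measuring its generators on one more copy gives the signs.

Every choice is computed by linear algebra over $\mathbb F_2$, and every Clifford unitary has a polynomial-size circuit that can be found efficiently [1]. The number of copies is
$$2(g+m)+6=\tfrac74n+O(\sqrt{n\log n}).\qquad∎$$
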